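# Efficient Estimation of Total Effects under Linearity without Causal Sufficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear structural equation model without hidden confounding, Guo and Perković showed that recursive least squares estimates every identified total effect and is optimal among estimators based on the sample covariance. We remove both the assumption of no confounding and the restriction to the sample covariance. For an arbitrary acyclic mixed graph, with possibly nonlinear confounding, we construct a two-step least squares estimator that is consistent whenever the effect is identified. Under a nondegeneracy condition on identification, it is asymptotically normal and locally asymptotically minimax among all estimators. The condition holds generically for every graph in which the effect is generically identified, and it holds everywhere in the setting of Guo and Perković. The errors need finite variances, but need not have densities or finite Fisher information. The individual path coefficients need not be identified.

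**Keywords:** structural equation model, hidden confounding, total effect, local asymptotic minimaxity, characteristic function

## 1. Introduction

A linear structural equation model (SEM) expresses each observed variable as a linear function of its direct causes plus an error. Directed edges record the direct causes, and bidirected edges record which errors may be dependent because of hidden common causes. We study estimation of the total effect of treatments $X_A$ on an outcome $X_Y$ from $n$ iid observations.

Guo and Perković (2022) ask two things of an estimator.

**Completeness.** It should be consistent for every identified effect of a point or joint intervention.

**Efficiency.** No estimator in a large comparison class should have smaller asymptotic variance.

Their $\mathcal G$-regression estimator has both properties when the errors are mutually independent, the graph is known up to a maximally oriented partially directed acyclic graph (MPDAG), and the comparison class consists of smooth functions of the sample covariance.

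Theorem 6 allows any pattern of hidden confounding and takes all estimators as the comparison class. It covers instrumental variable and front-door graphs, as well as effects that the covariance matrix does not identify. It also gives the exact excess variance of any smooth covariance-based estimator. MPDAGs enter as a special case (Corollary 7).

The main difficulty is the lower bound. The errors obey overlapping independence constraints and may be discrete or singular, so a least favorable submodel through the true law need not exist. We transport the least favorable direction through a coordinatewise noise channel, after which an exact submodel can be built. If the noise levels increase quickly along the causal order, the Fisher information added by the channel tends to zero.

Section 2 reviews earlier work. Sections 3 and 4 treat identification and the moment representation. Section 5 defines the estimator, Section 6 develops the efficiency theory, and Section 7 gives examples.

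## 2. Related work

Henckel, Perković and Maathuis (2022) compare adjustment sets, and Henckel, Buttenschoen and Maathuis (2024) compare conditional instrumental sets. Mareis and Drton (2026) derive an efficient influence function in the linear front-door setting. For general mixed graphs, Mareis, Sturma and Drton (2026) prove asymptotic normality of the half-trek estimators of Foygel, Draisma and Drton (2012). They note that these need not be efficient and leave variance-optimal estimation open. Half-trek estimators are functions of the sample covariance.

Tramontano, Drton and Etesami (2024) characterize generic identifiability of direct effects in the model used here. They also estimate the coefficients consistently by minimizing a kernel measure of dependence between residuals. The sets $R_v$, the description of the generic fiber in Section 3, and the idea behind our first step are theirs. We add the limit distribution, the minimax bound and an estimator that attains it.

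Efficient estimation from independence restrictions is known for regression (Bickel, 1982), independent component analysis (Chen and Bickel, 2006), and econometric models with independent unobservables, where Poirier (2017) uses characteristic functions. Our second step adapts the regularized method of moments of Carrasco and Florens (2000). Proving a local minimax bound through more tractable nearby laws follows Chamberlain (1987). Phung and Shpitser (2026) describe tangent spaces of Markov models through their individual constraints. We need explicit submodels that satisfy all constraints together, and obtain them by adapting the Möbius parametrization of Drton and Richardson (2008).

## 3. Linear SEMs, mixed graphs and effect identification

### 3.1 Linear SEMs with hidden confounding

Let $G$ be a known mixed graph on $V=\{1,\dots,p\}$ in which $u\to v$ implies $u<v$. A pair may carry both a directed and a bidirected edge. Write $\mathrm{Pa}(v)$ for the parents of $v$, and put $\mathrm{Sib}(v)=\{v\}\cup\{u:u\leftrightarrow v\}$. Nonempty disjoint sets $S,T$ are *separated* if no bidirected edge joins them.

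Let $\mathcal Q$ be the set of laws of $\varepsilon\in\mathbb R^p$ with finite second moments such that $\varepsilon_S$ and $\varepsilon_T$ are independent for every separated pair. This is the connected set Markov property (Richardson, 2003). Means are unrestricted. We use the quadratic Wasserstein distance $W_2$ between laws.

Let $\Theta$ be the Euclidean space of matrices supported on the directed edges. For $(\Lambda,Q)\in\Theta\times\mathcal Q$, let $P_{\Lambda,Q}$ be the law of
$$X=\Lambda^\top X+\varepsilon=M\varepsilon,\qquad M=M(\Lambda)=(I-\Lambda^\top)^{-1},\qquad \varepsilon\sim Q.$$
The *fiber* $F(P)$ is the set of $\Lambda$ for which $P=P_{\Lambda,Q}$ with some $Q\in\mathcal Q$.

A positive definite matrix $\Omega$ is *admissible* if $\Omega_{uv}=0$ whenever $u,v$ are separated. Put $\Sigma(\Lambda,\Omega)=M\Omega M^\top$.

### 3.2 Total effects and their identification

Fix $A\subset V$ and $Y\notin A$. Let $M^\circ$ be the matrix $M$ computed after deleting all edges into $A$. The total effect is
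$$\tau(\Lambda)=(M^\circ_{Y,A})^\top,$$
a polynomial in $\Lambda$. It is *identified at $P$* if it is constant on $F(P)$. Let $D$ be the set of ancestors of $Y$, including $Y$, in the graph with $A$ removed.

Define
$$R_v=\{w:\mathrm{Sib}(w)\not\subset\mathrm{Sib}(v)\}=\bigcup_{u\notin \mathrm{Sib}(v)}\mathrm{Sib}(u),$$
$$\mathbb A=\{C\in\mathbb R^{p\times p}:C_{vw}=0\text{ whenever }w\in R_v\},\qquad N(\Lambda)=\{\eta\in\Theta:\eta^\top M\in\mathbb A\}.$$
Because set inclusion is transitive, $\mathbb A$ is an algebra containing $I$. It therefore contains the inverses of its invertible elements.

**Lemma 1** (cf. Tramontano et al., 2024, Lemma 3.3). *If $C\in\mathbb A$ and $\varepsilon\sim Q\in\mathcal Q$, then the law of $C\varepsilon$ is in $\mathcal Q$. Consequently $\Lambda+N(\Lambda)\subset F(P_{\Lambda,Q})$. The subspace $N(\cdot)$ is constant on $\Lambda+N(\Lambda)$.*

*Proof.* Put $\bar S=\{w:\mathrm{Sib}(w)\subset\mathrm{Sib}(v)\text{ for some }v\in S\}$. If $S,T$ are separated, so are $\bar S,\bar T$. Otherwise there would be $x\in\mathrm{Sib}(w)\subset\mathrm{Sib}(v)$ with $\mathrm{Sib}(x)\subset\mathrm{Sib}(u)$, $v\in S$ and $u\in T$. This would give $v\in\mathrm{Sib}(u)$.

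Since $(C\varepsilon)_S$ is a function of $\varepsilon_{\bar S}$, the first claim follows. For $\eta\in N(\Lambda)$, take $C=I-\eta^\top M\in\mathbb A$. The residual vector at $\Lambda+\eta$ is $C\varepsilon$, and $M(\Lambda+\eta)=MC^{-1}$. This proves the other claims. ∎

Let $\pi(S,T)$ be the largest number of vertex-disjoint directed paths from $S$ to $T$, allowing paths of length zero. By the Gessel–Viennot–Lindström lemma, $\operatorname{rank}M_{T,S}\le\pi(S,T)$, with equality outside a proper algebraic subset of $\Theta$ (Sullivant, Talaska and Draisma, 2010, Lemma 3.3).

Let $\Theta_0$ be the set where $\operatorname{rank}M_{\mathrm{Pa}(v),R_v}=\pi(R_v,\mathrm{Pa}(v))$ for all $v$. Equivalently, it is the set where $\dim N(\Lambda)$ is smallest. It is open and has full measure, and the orthogonal projection onto $N(\Lambda)$ is continuous on it.

**Proposition 2.** *Suppose that*
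$$\pi(R_v\cup A,\mathrm{Pa}(v))=\pi(R_v,\mathrm{Pa}(v))\quad\text{for every }v\in D.\tag{1}$$
*Then $\tau$ is constant on $\Lambda+N(\Lambda)$ for each $\Lambda\in\Theta_0$. If (1) fails, then for almost every $\Lambda$ and every $Q$, the effect is not identified at $P_{\Lambda,Q}$.*

*Proof.* Splitting each path at its last vertex in $A$ gives $M_{V,A}=M^\circ_{V,A}M_{A,A}$, and $M_{A,A}$ is invertible. With $\eta_v=\eta_{\mathrm{Pa}(v),v}$, differentiation gives
$$(\partial_\eta\tau)^\top M_{A,A}=\sum_{v\in D}M^\circ_{Yv}\,\eta_v^\top M_{\mathrm{Pa}(v),A}.$$
Membership $\eta\in N(\Lambda)$ means that $\eta_v^\top M_{\mathrm{Pa}(v),R_v}=0$ for every $v$.

Under (1), for $\Lambda\in\Theta_0$ and $v\in D$, the columns of $M_{\mathrm{Pa}(v),A}$ lie in the column space of $M_{\mathrm{Pa}(v),R_v}$. So the derivative vanishes along $N(\Lambda)$. By Lemma 1, this applies throughout $\Lambda+N(\Lambda)$.

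If (1) fails at $v$, then generically $M^\circ_{Yv}\ne0$ and some $\eta_v$ annihilates $M_{\mathrm{Pa}(v),R_v}$ but not $M_{\mathrm{Pa}(v),A}$. Set the other columns of $\eta$ to zero. Then $\tau$ varies within the fiber. ∎

If $N(\Lambda)=\{0\}$ for some $\Lambda$, then $\pi(R_v,\mathrm{Pa}(v))=|\mathrm{Pa}(v)|$ for all $v$, and (1) holds for every $A$ and $Y$.

## 4. Moment representation

### 4.1 The moment map

Regard $\mathbb R^S$ as a coordinate subspace of $\mathbb R^p$. Take the disjoint union of $\mathbb R^S\times\mathbb R^T$ over separated pairs, with the standard Gaussian measure on each piece. Let $\mathbb H$ be the space of square-integrable complex functions on this union, with the real inner product $\langle w,w'\rangle=\operatorname{Re}\int w\overline{w'}$.

For any $\Lambda\in\Theta$ and any law $P$ with finite second moments, put $e=(I-\Lambda^\top)X$ and $\chi(z)=\mathbb E_P\exp(iz^\top e)$. Define
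$$\psi_{\Lambda,P}(X)(s,t)=\{\exp(is^\top e)-\chi(s)\}\{\exp(it^\top e)-\chi(t)\},$$
$$\Phi(\Lambda,P)=\mathbb E_P\psi,\qquad K(\Lambda,P)=\mathbb E_P[\psi\otimes\psi],\qquad J(\Lambda,P)=-\partial_\Lambda\Phi(\Lambda,P).$$
Thus $\Phi(s,t)=\chi(s+t)-\chi(s)\chi(t)$, and $\Phi(\Lambda,P)=0$ exactly when $\Lambda\in F(P)$. The operator $J$ maps $\Theta$ into $\mathbb H$.

We have $|\psi|\le4$. For $j=1,2$, the $j$th derivative of $\chi(z)$ in $\Lambda$ is bounded by $|z|^j\mathbb E|X|^j$. Hence $\Phi,J,K$ are Lipschitz in $\Lambda$, with constants of order $1+\mathbb E|X|^2$. Coupling and the Cauchy–Schwarz inequality show that they are jointly norm-continuous in $(\Lambda,P)$.

Now let $P=P_{\Lambda,Q}$, so that $\chi$ is the characteristic function of $Q$. For continuous $\gamma:\mathbb R^p\to\mathbb C$, put
$$(\mathsf D_Q\gamma)(s,t)=\gamma(s+t)-\gamma(s)\chi(t)-\chi(s)\gamma(t).$$
Call $\gamma$ *$Q$-compatible* if $\mathsf D_Q\gamma=0$ on all separated pairs. This is the linearized form of the independence constraints. For a matrix $H$ and a centered $f\in L^2(Q)$, set
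$$\gamma_H(z)=\mathbb E[iz^\top H\varepsilon\,e^{iz^\top\varepsilon}],\qquad \gamma^f(z)=\mathbb E[f\,e^{iz^\top\varepsilon}].$$
Identify $L^2(P)$ with $L^2(Q)$ and define $Uf=\mathbb E[f\psi]$. Then $U^*w=\langle w,\psi\rangle$, $K=UU^*$, and
$$Uf=\mathsf D_Q\gamma^f,\qquad J\eta=\mathsf D_Q\gamma_H\quad\text{with }H=\eta^\top M.\tag{2}$$

Let $\mathbf 1_u$ be the $u$th unit vector and $\Omega=\operatorname{cov}\varepsilon$. The expansion
$$\gamma_H(z)=iz^\top H\,\mathbb E\varepsilon-z^\top H\,\mathbb E[\varepsilon\varepsilon^\top]z+o(|z|^2)$$
gives, for separated vertices $u,v$,
$$\lim_{h\to0}h^{-2}(J\eta)(h\mathbf 1_u,h\mathbf 1_v)=-(H\Omega+\Omega H^\top)_{uv}.\tag{3}$$

Finally, suppose that a path $P_h=P_{\Lambda+h\eta,Q_h}$ through $P$ is differentiable in quadratic mean with score $f$. Differentiate $\Phi(\Lambda+h\eta,P_h)=0$ at each $(s,t)$. Since the exponentials are bounded, this gives
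$$J\eta=Uf.\tag{4}$$

### 4.2 Stable laws

Lemma 1 describes an ambiguity in $\Lambda$ that is present under every error law. Our nondegeneracy condition says that there is no further ambiguity, either globally or to first order.

**Definition 3.** A law $P$ in the model is *stable* if $F(P)=\Lambda+N(\Lambda)$ for some $\Lambda\in\Theta_0$, and $\ker J(\Lambda',P)=N(\Lambda)$ for every $\Lambda'\in F(P)$.

**Proposition 4.**

*(a) Let $P$ be in the model, with covariance $\Sigma\succ0$. Suppose that a map $\rho$, differentiable at $\Sigma$, satisfies $\rho(\Sigma(\Lambda',\Omega'))=\Lambda'$ whenever $\Omega'$ is admissible and $\Sigma(\Lambda',\Omega')$ is near $\Sigma$. Then $P$ is stable and (1) holds.*

*(b) For every $G$, there is a dense $G_\delta$ subset $\mathcal Q_0$ of $(\mathcal Q,W_2)$ such that $P_{\Lambda,Q}$ is stable for all $(\Lambda,Q)\in\Theta_0\times\mathcal Q_0$.*

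*Proof of (a).* The fiber is the single point $\Lambda=\rho(\Sigma)$. Lemma 1 gives $N(\Lambda)=\{0\}$, so $\Lambda\in\Theta_0$ and (1) holds.

Suppose that $J\eta=0$. By (3), $\Omega_h=\Omega-h(H\Omega+\Omega H^\top)$ is admissible for small $h$. Since $M(\Lambda+h\eta)=M(I-hH)^{-1}$, we have $\Sigma(\Lambda+h\eta,\Omega_h)=\Sigma+O(h^2)$. Applying $\rho$ gives $\eta=0$. ∎

Part (b) is proved in Appendix A. Part (a) places no condition on the shape of the error law, and it covers two large classes.

- **Ancestral graphs.** Here no vertex has a bidirected edge to one of its ancestors. Then $\varepsilon_v$ is independent of $X_{\mathrm{Pa}(v)}$, and regression on parents supplies $\rho$ at every $\Sigma\succ0$.
- **Half-trek identifiable graphs.** Here $\Lambda$ is a rational function of $\Sigma$ outside a proper algebraic set of pairs $(\Lambda,\Omega)$ (Foygel et al., 2012, Theorem 1). Part (a) applies wherever the denominators are nonzero.

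## 5. Two-step least squares

Let $\hat P$ be the empirical law. The first step is any measurable choice of
$$\hat\Lambda\in\arg\min_{\Lambda\in\Theta}\ \|\Phi(\Lambda,\hat P)\|^2+n^{-1/2}|\Lambda|^2.\tag{5}$$
Write $\hat\Phi,\hat J,\hat K$ for the values at $(\hat\Lambda,\hat P)$, and $\dot\tau$ for the Jacobian of $\tau$. With $\alpha=n^{-1/12}$, the estimator is
$$\hat\tau=\tau(\hat\Lambda)+\dot\tau(\hat\Lambda)\,\hat J^*\big(\hat J\hat J^*+\alpha\hat K+\alpha^2I\big)^{-1}\hat\Phi.\tag{6}$$

It suffices to study linear combinations. Fix $c\in\mathbb R^{|A|}$, and put $\theta(\Lambda)=c^\top\tau(\Lambda)$, $\hat\theta=c^\top\hat\tau$ and $\hat g=\nabla\theta(\hat\Lambda)$. Then $\hat\theta=\theta(\hat\Lambda)+\langle\hat w,\hat\Phi\rangle$, where $\hat w$ minimizes
$$\langle w,\hat Kw\rangle+\alpha\|w\|^2+\alpha^{-1}|\hat J^*w-\hat g|^2.\tag{7}$$
The minimizer lies in the sum of the ranges of $\hat K$ and $\hat J$. So (7) is a ridge regression of dimension at most $n+\dim\Theta$, and its inner products are explicit Gaussian integrals.

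## 6. Efficiency theory

### 6.1 Main result

Suppose that (1) holds and $P$ is stable. Let $\Lambda_*$ be the point of smallest norm in $F(P)$, and write $P=P_{\Lambda_*,Q}$. Unless stated otherwise, $J,K,U,M,N$ and $g=\nabla\theta$ are evaluated there.

Proposition 2 gives $g\in N^\perp=\operatorname{range}J^*$. Hence
$$\mathcal V=\inf\{\langle w,Kw\rangle:J^*w=g\}\tag{8}$$
is finite. Let $\varphi$ be the element of smallest norm in the $L^2(P)$ closure of $\{U^*w:J^*w=g\}$. It is centered and linear in $c$, and $\mathbb E\varphi^2=\mathcal V$.

**Lemma 5.** *If $J\eta'=Uf$, then $\mathbb E[\varphi f]=g\cdot\eta'$. There is $\eta\in\Theta$ with $J\eta=U\varphi$, and it satisfies $g\cdot\eta=\mathcal V$.*

*Proof.* If $J^*w=g$, then $\mathbb E[fU^*w]=\langle w,J\eta'\rangle=g\cdot\eta'$. Pass to the limit to obtain the first claim. By minimality, $\varphi$ is orthogonal to $U^*(\ker J^*)$. Therefore $U\varphi\in(\ker J^*)^\perp$, which equals the finite-dimensional range of $J$. Now take $f=\varphi$. ∎

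For a fixed $C_0>|\Lambda_*|$, define the neighborhoods
$$\mathcal B_r=\{(\Lambda',Q')\in\Theta\times\mathcal Q:\ |\Lambda'|\le C_0,\ W_2(P_{\Lambda',Q'},P)\le r\}.$$
Let $\ell(x)\ge0$ be a bounded, continuous, nondecreasing function of $|x|$, and let $Z\sim\mathcal N(0,1)$.

**Theorem 6.** *Let $G$ be any acyclic mixed graph.*

*(i) **Completeness.** The estimator $\hat\tau$ is consistent at every law in the model at which $\tau$ is identified.*

*Suppose further that (1) holds and $P$ is stable. Then the following hold for every $c$.*

*(ii) **Asymptotic normality.** Under $P$,*
$$\sqrt n\{\hat\theta-\theta(\Lambda_*)\}=n^{-1/2}\sum_{j=1}^n\varphi(X^{(j)})+o_p(1),\qquad \langle\hat w,\hat K\hat w\rangle\to_p\mathcal V.$$

*(iii) **Efficiency among all estimators.** For every estimator sequence $\tilde\theta_n$ and every $r>0$,*
$$\liminf_{n\to\infty}\ \sup_{\mathcal B_r}\ \mathbb E_{\Lambda',Q'}\,\ell\big(\sqrt n\{\tilde\theta_n-\theta(\Lambda')\}\big)\ \ge\ \mathbb E\,\ell(\sqrt{\mathcal V}Z).\tag{9}$$
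*The estimator $\hat\theta$ attains this bound:*
$$\lim_{r\downarrow0}\ \limsup_{n\to\infty}\ \sup_{\mathcal B_r}\ \mathbb E_{\Lambda',Q'}\,\ell\big(\sqrt n\{\hat\theta-\theta(\Lambda')\}\big)=\mathbb E\,\ell(\sqrt{\mathcal V}Z).\tag{10}$$

*(iv) **Loss from using only covariances.** Suppose that $\Sigma=\operatorname{cov}X\succ0$. Let $t$ be differentiable at $\Sigma$, with $t(\Sigma(\Lambda',\Omega'))=\theta(\Lambda')$ for all $\Lambda'$ near $\Lambda_*$ and admissible $\Omega'$ near $\operatorname{cov}\varepsilon$. Put*
$$\varphi_t=\operatorname{tr}\big[\nabla t(\Sigma)\{(X-\mathbb EX)(X-\mathbb EX)^\top-\Sigma\}\big].$$
*Then*
$$\mathbb E\varphi_t^2=\mathcal V+\mathbb E(\varphi_t-\varphi)^2.\tag{11}$$

When fourth moments exist, the delta method shows that $\varphi_t$ is the influence function of $t$ applied to the sample covariance. The value $\mathcal V=0$ is allowed, and then $\hat\theta$ converges faster than $n^{-1/2}$.

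**Corollary 7.** *Consider a linear SEM with independent, centered errors of finite positive variance, whose DAG belongs to a known MPDAG $\mathcal G$. Suppose that $\tau$ is identified from $\mathcal G$. There is a mixed graph, depending only on $\mathcal G$, for which all parts of Theorem 6 apply at every such law. The asymptotic variance of $\mathcal G$-regression exceeds that of $\hat\theta$ by the mean squared difference of their influence functions.*

*Proof.* Let $B_1,\dots,B_m$ be the connected components of the undirected part of $\mathcal G$, in causal order. Guo and Perković (2022, Propositions 7 and 9) prove that
$$X_{B_k}=\Lambda_{\mathrm{Pa}(B_k),B_k}^\top X_{\mathrm{Pa}(B_k)}+\varepsilon_{B_k},$$
with independent, nonsingular error blocks. They also prove that an identified effect equals $\Lambda_{A,D'}[(I-\Lambda_{D',D'})^{-1}]_{D',Y}$, where $D'$ is the set of ancestors of $Y$ in $\mathcal G$ with $A$ removed.

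Draw all directed edges from $\mathrm{Pa}(B_k)$ to $B_k$ and all bidirected edges within each $B_k$. The resulting graph is ancestral, its model contains the law of $X$, and the preceding path sum is its $\tau(\Lambda)$. So Proposition 4(a) applies.

The $\mathcal G$-regression estimator substitutes the regression coefficients of each block on its parents, so it is given by a map $t$ as in (iv). Its influence function is $\varphi_t$ even with only second moments, because each error block is independent of its regressors. ∎

In Corollary 7, the minimax statement refers to the block-recursive model just constructed.

### 6.2 Efficiency bound

We first construct exact submodels under a minorization condition, and then remove that condition. Subscripts on measures denote marginals.

**Lemma 8.** *Let $Q\in\mathcal Q$. Suppose that there are probability measures $\mu_v$ and $\delta\in(0,1]$ with*
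$$Q\ge\delta\,\mu_v\otimes Q_{V\setminus v}\quad\text{for all }v.\tag{12}$$
*Let $a\in L^2(Q)$ be centered, with $\gamma^a$ $Q$-compatible. Then there are bounded functions $b$, arbitrarily close to $a$ in $L^2(Q)$, and paths $Q_h\in\mathcal Q$ with $dQ_h/dQ=1+hb+O(h^2)$ uniformly.*

*Proof.* Write $\mu_S=\bigotimes_{v\in S}\mu_v$. Let $E_v$ act on signed measures by integrating out coordinate $v$ and replacing it by an independent coordinate with law $\mu_v$. These operators are commuting projections. For a signed measure $m$ on $\mathbb R^p$, put $\Delta_Sm=\prod_{v\in S}(I-E_v)m_S$. Expanding $\prod_v\{E_v+(I-E_v)\}$ gives
$$m=\sum_{S\subset V}\Delta_Sm\otimes\mu_{V\setminus S}.\tag{13}$$
Integrating out any one coordinate of $\Delta_Sm$ gives zero.

Let $\mathcal C(S)$ be the set of components of the bidirected subgraph on $S$. For $f\in L^2(Q)$, define
$$Q_h^f=\sum_{S\subset V}\Big[\bigotimes_{C\in\mathcal C(S)}\{\Delta_CQ+h\Delta_C(fQ)\}\Big]\otimes\mu_{V\setminus S}.$$
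Its marginal on $W$ is the same expression with $V$ replaced by $W$. Thus it has mass one, and it factorizes over every separated pair. Since $Q_S=\bigotimes_{C\in\mathcal C(S)}Q_C$, equation (13) gives $Q_0^f=Q$.

Marginalizing and iterating (12) gives $Q_W\otimes\mu_{S\setminus W}\le\delta^{-p}Q_S$ for $W\subset S$. The density of $\Delta_C(fQ)$ with respect to $Q_C$ is therefore a finite sum of conditional expectations $\mathbb E[f\mid\varepsilon_W]$, each multiplied by a bounded function that does not depend on $f$. Moreover,
$$\Big[\bigotimes_{C\in\mathcal C(S)}Q_C\Big]\otimes\mu_{V\setminus S}\le\delta^{-p}Q.$$
It follows that $dQ_h^f/dQ$ is a polynomial in $h$ whose linear coefficient $Lf$ defines a bounded operator on $L^2(Q)$. All the coefficients are bounded functions when $f$ is bounded.

Compatibility and uniqueness of Fourier transforms give
$$(aQ)_{S\cup T}=(aQ)_S\otimes Q_T+Q_S\otimes(aQ)_T$$
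for separated $S,T$. By induction on the number of components,
$$\Delta_S(aQ)=\sum_{C\in\mathcal C(S)}\Delta_C(aQ)\otimes\bigotimes_{C'\in\mathcal C(S)\setminus\{C\}}\Delta_{C'}Q.$$
Hence $La=a$ by (13). Choose a bounded $f$ close to $a$, and take $b=Lf$ and $Q_h=Q_h^f$. The density is positive for small $|h|$. ∎

*Proof of (9).* We may assume that $\mathcal V>0$. Take $\eta$ from Lemma 5 and put $H=\eta^\top M$. By acyclicity, $H$ is strictly lower triangular. By (2), $\gamma=\gamma^\varphi-\gamma_H$ is $Q$-compatible.

**Step 1: add noise along the causal order.** For $\sigma\in(0,1)$, put $\sigma_v=\sigma^{p+1-v}$ and $\delta=\sigma^{2p+2}$. Take $\xi_v\sim\mathcal N(0,\sigma_v^2)$ and $\zeta_v\sim\mathrm{Bernoulli}(1-\delta)$, independent of each other and of $\varepsilon$. Let $Q'$ be the law of
$$\varepsilon'_v=\zeta_v\varepsilon_v+\xi_v,\qquad v\in V.$$
Then $Q'\in\mathcal Q$, and $W_2(Q',Q)\to0$ as $\sigma\to0$. Conditioning on $\zeta_v=0$ shows that $Q'$ satisfies (12) with $\mu_v=\mathcal N(0,\sigma_v^2)$. It has a smooth positive density $q$, with
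$$\partial_v\log q(\varepsilon')=-\mathbb E[\sigma_v^{-2}\xi_v\mid\varepsilon'].\tag{14}$$

**Step 2: transport the compatible direction.** Let $k$ be the characteristic function of $\xi$, and let $\circ$ denote the coordinatewise product. The characteristic function of $Q'$ is $k(z)\,\mathbb E\chi(\zeta\circ z)$. Put
$$\gamma'(z)=k(z)\,\mathbb E\gamma(\zeta\circ z).$$
On a separated pair, $k(s+t)=k(s)k(t)$, and $\zeta_S$ is independent of $\zeta_T$. Hence $\gamma'$ is $Q'$-compatible.

The Gaussian identity $\mathbb E[\xi_ve^{iz_v\xi_v}]=iz_v\sigma_v^2\,\mathbb Ee^{iz_v\xi_v}$ shows that $\gamma'(z)=\mathbb E[a(\varepsilon')e^{iz^\top\varepsilon'}]$, where
$$a(\varepsilon')=\mathbb E\Big[\varphi-\sum_v\sigma_v^{-2}\xi_v\zeta_v(H\varepsilon)_v\ \Big|\ \varepsilon'\Big].$$
This function is centered and square integrable. Lemma 8 supplies a path $Q'_h$ through $Q'$ with a bounded score $b$ such that $\|b-a\|_2\le\sigma$.

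**Step 3: move the coefficients.** Consider $P_h=P_{\Lambda_*+h\eta,\,Q'_h}$. Under $P_h$, the vector $(I-\Lambda_*^\top)X$ has density $q_h((I-hH)x)$, where $q_h$ is the density of $Q'_h$.

Since $\det(I-hH)=1$, the maps $(O_hf)(x)=f((I-hH)x)$ are isometries of $L^2(\mathbb R^p)$. They are strongly continuous in $h$. For $f=\sqrt q$,
$$\partial_hO_hf=-\sum_{w<v}[H(I-hH)^{-1}]_{vw}\,O_h(x_w\partial_vf).$$
By (14), Jensen's inequality and the independence of $\xi_v$ and $\varepsilon'_w$,
$$\int(x_w\partial_vf)^2\,dx\le\frac{\mathbb E(\varepsilon'_w)^2}{4\sigma_v^2}<\infty\qquad(w<v).$$
So $h\mapsto O_hf$ is continuously differentiable in $L^2$. Also $O_h\sqrt{q_h}=O_hf+\tfrac h2O_h(bf)+O(h^2)$ in $L^2$. Therefore $P_h$ is differentiable in quadratic mean at zero, with score $b+u$, where
$$u(\varepsilon')=\mathbb E\Big[\sum_v\sigma_v^{-2}\xi_v(H\varepsilon')_v\ \Big|\ \varepsilon'\Big].$$

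**Step 4: bound the information.** The potentially large terms in $a$ and $u$ cancel:
$$a+u=\mathbb E\Big[\varphi+\sum_v\sigma_v^{-2}\xi_vy_v\ \Big|\ \varepsilon'\Big],\qquad y_v=\sum_{w<v}H_{vw}\{(\zeta_w-\zeta_v)\varepsilon_w+\xi_w\}.$$
The variable $y_v$ is independent of $\xi_v$. We have $\sqrt\delta\le\sigma\sigma_v$, and $\sigma_w\le\sigma\sigma_v$ for $w<v$. Consequently
$$\|\sigma_v^{-2}\xi_vy_v\|_2=\|y_v\|_2/\sigma_v=O(\sigma).$$
The Fisher information $I_\sigma=\|b+u\|_2^2$ therefore satisfies $\sqrt{I_\sigma}\le\sqrt{\mathcal V}+O(\sigma)$.

It is positive for small $\sigma$. Indeed, $J\eta\ne0$ because $g\cdot\eta>0$ and $g\in\operatorname{range}J^*$. By continuity $J(\Lambda_*,P_0)\eta\neq0$, and (4) then excludes a zero score.

**Step 5: apply the parametric bound.** For small $\sigma$, the path lies in $\mathcal B_r$ for all small $|h|$. The derivative of the target along it is $g\cdot\eta=\mathcal V$.

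The local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11) concerns a family that is differentiable in quadratic mean with information $I>0$, and a target with derivative $d$. It states that every estimator has limiting local maximum risk at least $\mathbb E\ell(dZ/\sqrt I)$. So the left side of (9) is at least $\mathbb E\ell(\mathcal VZ/\sqrt{I_\sigma})$. Let $\sigma\to0$. ∎

### 6.3 Efficiency of the estimator

Let the data be iid from $P_n=P_{\Lambda_n,Q_n}$, where $\Lambda_n$ is bounded and $W_2(P_n,P)\to0$. Write $\psi_n,J_n,K_n,g_n$ for the values at $(\Lambda_n,P_n)$. Let $\bar\psi_n$ be the sample mean of $\psi_n$, so that $\|\bar\psi_n\|=O_p(n^{-1/2})$. The next lemma uses neither stability nor (1).

**Lemma 9.** *For every bounded deterministic sequence $\delta_n\ge 0$,*
$$\sup_{|\Lambda-\Lambda_n|\le\delta_n}\|\Phi(\Lambda,\hat P)-\Phi(\Lambda,P_n)-\bar\psi_n\|=O_p(\delta_nn^{-1/2}+n^{-1}).\tag{15}$$
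*Moreover,*
$$\|\hat J-J_n\|+\|\hat K-K_n\|=O_p(n^{-1/2}+|\hat\Lambda-\Lambda_n|),\tag{16}$$
$$|\hat\Lambda|^2\le|\Lambda_n|^2+o_p(1),\qquad\|\hat\Phi\|=O_p(n^{-1/4}),\qquad\operatorname{dist}(\hat\Lambda,F(P))\to_p0.\tag{17}$$

*Proof.* Let $d_\Lambda$ be the empirical characteristic function of $(I-\Lambda^\top)X$ minus its population version $\chi_\Lambda$. Then $\mathbb E|d_{\Lambda_n}(z)|^2\le1/n$.

Fix $z$, and consider the increments of $\exp\{iz^\top(I-\Lambda^\top)x\}$ from $\Lambda_n$ over the ball of radius $\delta_n$. They are Lipschitz in $\Lambda$ with constant $|z||x|$, and have envelope $\delta_n|z||x|$. Their covering numbers at relative radius $\epsilon\le1$ are at most $(3/\epsilon)^{\dim\Theta}$ in every $L^2$ norm.

The maximal inequality of van der Vaart and Wellner (1996, Theorem 2.14.1) bounds the $L^2$ norm of the supremum of an empirical process by a constant times the uniform entropy integral times the $L^2$ norm of the envelope. It gives
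$$\mathbb E\sup_{|\Lambda-\Lambda_n|\le\delta_n}|d_\Lambda(z)-d_{\Lambda_n}(z)|^2\le C\delta_n^2|z|^2/n.$$
Now $\Phi(\Lambda,\hat P)-\Phi(\Lambda,P_n)$ equals
$$d_\Lambda(s+t)-d_\Lambda(s)\chi_\Lambda(t)-\chi_\Lambda(s)d_\Lambda(t)-d_\Lambda(s)d_\Lambda(t).$$
At $\Lambda_n$, the first three terms sum to $\bar\psi_n$. Their increments have norm $O_p(\delta_nn^{-1/2})$ uniformly, by the preceding bound and $|\chi_\Lambda(z)-\chi_{\Lambda_n}(z)|\le C\delta_n|z|$. On each $\mathbb R^S\times\mathbb R^T$, the norm of the last term is a product of two norms, each uniformly $O_p(n^{-1/2})$. This proves (15).

At $\Lambda_n$, the empirical characteristic function and its first derivative in $\Lambda$ have variances at most $C(1+|z|^2)/n$. Hence $J(\Lambda_n,\hat P)-J_n=O_p(n^{-1/2})$. Replacing empirical by population centering changes $K(\Lambda_n,\hat P)$ by $O_p(n^{-1/2})$. What remains is an average of bounded iid Hilbert–Schmidt operators with mean $K_n$. The Lipschitz bounds of Section 4.1 now give (16).

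Comparing $\hat\Lambda$ with $\Lambda_n$ in (5) gives
$$\|\hat\Phi\|^2+n^{-1/2}|\hat\Lambda|^2\le O_p(n^{-1})+n^{-1/2}|\Lambda_n|^2.\tag{18}$$
This proves the first two claims of (17). By (15) and continuity, $\Phi(\hat\Lambda,P)\to_p0$. The last claim follows by compactness. ∎

*Proof of Theorem 6(i).* Take $P_n=P$ and a constant $\Lambda_n\in F(P)$. By (17), $\tau(\hat\Lambda)$ is consistent. Comparing $\hat w$ with zero in (7) gives $\|\hat w\|\le|\hat g|/\alpha$. So the correction is $O_p(n^{1/12-1/4})=o_p(1)$. ∎

*Proof of Theorem 6(ii) and of (10).* We work with a general sequence $P_n$ as above.

**Step 1: choose representatives.** Every limit point of $\Lambda_n$ lies in $F(P)\subset\Theta_0$. Hence $\Lambda_n\in\Theta_0$ eventually, and $N_n=N(\Lambda_n)$ converges to $N$. Replace $\Lambda_n$ by the point of smallest norm in $F_n=\Lambda_n+N_n$, and change $Q_n$ accordingly. By Lemma 1 and Proposition 2, this changes neither $P_n$ nor the target. Now $\Lambda_n\perp N_n$ and $\Lambda_n\to\Lambda_*$.

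**Step 2: rates for the first step.** Since $\Lambda_*$ is the unique point of smallest norm in $F(P)$, (17) gives $\hat\Lambda\to_p\Lambda_*$. Let $\bar\Lambda$ be the projection of $\hat\Lambda$ onto $F_n$, and put $\hat\eta=\hat\Lambda-\bar\Lambda\in N_n^\perp$. Then
$$\Phi(\hat\Lambda,P_n)=-J(\bar\Lambda,P_n)\hat\eta+O(|\hat\eta|^2).$$
By stability, $J$ is injective on $N^\perp$. Continuity and (15) therefore give a constant $\kappa>0$ such that, with probability tending to one,
$$\|\hat\Phi\|^2\ge\kappa|\hat\eta|^2-O_p(n^{-1}).$$
Orthogonality gives $|\hat\Lambda|^2\ge|\Lambda_n|^2-2|\Lambda_n||\hat\eta|+|\bar\Lambda-\Lambda_n|^2$. Substituting both bounds into (18),
$$\kappa|\hat\eta|^2+n^{-1/2}|\bar\Lambda-\Lambda_n|^2\le O_p(n^{-1})+2n^{-1/2}|\Lambda_n||\hat\eta|.$$
Thus
$$|\hat\eta|=O_p(n^{-1/2}),\qquad|\bar\Lambda-\Lambda_n|=O_p(n^{-1/4}).\tag{19}$$

**Step 3: control the weights.** Let $w_n$ minimize (7) with $K_n,J_n,g_n$ in place of their estimates. Fix $w$ with $J^*w=g$. The vector $g_n-J_n^*w$ lies in $N_n^\perp$ and tends to zero. The operator $J_n$ vanishes on $N_n$ and, for large $n$, is uniformly bounded below on $N_n^\perp$. So there are $w'_n\to w$ with $J_n^*w'_n=g_n$.

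Compare $w_n$ with $w_n'$, and then take the infimum over $w$. This yields
$$\limsup_n\big\{\langle w_n,K_nw_n\rangle+\alpha\|w_n\|^2+\alpha^{-1}|J_n^*w_n-g_n|^2\big\}\le\mathcal V.\tag{20}$$
In particular, $\|w_n\|=O(n^{1/24})$ and $J_n^*w_n-g_n\to0$.

Put $T_n=J_nJ_n^*+\alpha K_n+\alpha^2I$, and define $\hat T$ likewise. Then
$$\hat w-w_n=\hat T^{-1}\{\hat J\hat g-J_ng_n-(\hat T-T_n)w_n\}.$$
We have $\|\hat T^{-1}\|\le\alpha^{-2}$. By (16) and (19), the errors in $\hat J,\hat K,\hat g$ are $O_p(n^{-1/4})$. Therefore
$$\|\hat w-w_n\|=O_p(n^{1/6-1/4+1/24})=o_p(1),\qquad\hat J^*\hat w-\hat g=o_p(1).\tag{21}$$

**Step 4: expand the estimator.** We have $\theta(\bar\Lambda)=\theta(\Lambda_n)$ and $\Phi(\bar\Lambda,P_n)=0$. Taylor expansion, (15) and (19) give
$$\theta(\hat\Lambda)-\theta(\Lambda_n)=\hat g\cdot\hat\eta+O_p(n^{-1}),$$
$$\hat\Phi=\Phi(\bar\Lambda,\hat P)-\hat J\hat\eta+O_p(n^{-1})=\bar\psi_n-\hat J\hat\eta+O_p(n^{-3/4}).$$
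Together with (21) and $\|\hat w\|=O_p(n^{1/24})$, these imply
$$\hat\theta-\theta(\Lambda_n)=\langle w_n,\bar\psi_n\rangle+o_p(n^{-1/2}).\tag{22}$$

The summands $\langle w_n,\psi_n\rangle$ are centered and bounded by $O(n^{1/24})$. By (20), the upper limit of their variance is at most $\mathcal V$. By Lindeberg's theorem, every subsequence has a further subsequence along which $\sqrt n\{\hat\theta-\theta(\Lambda_n)\}$ converges in law to $\mathcal N(0,v)$ for some $v\le\mathcal V$.

The upper limit of the risk is thus at most $\mathbb E\ell(\sqrt{\mathcal V}Z)$ along every sequence $P_n$ under consideration. A diagonal choice of nearly worst-case laws gives "$\le$" in (10), and (9) gives equality.

**Step 5: a fixed law.** Let $P_n=P$. By (20), changing $w_n$ by $o(1)$ makes it satisfy $J^*w=g$. Every such $w$ satisfies
$$\|U^*w-\varphi\|_2^2=\|U^*w\|_2^2-\mathcal V.$$
Hence $U^*w_n\to\varphi$ in $L^2(P)$, and (22) gives the expansion in (ii). Finally, $\|\hat K^{1/2}(\hat w-w_n)\|=o_p(1)$ and $\langle w_n,(\hat K-K)w_n\rangle=O_p(n^{1/12-1/4})$. So $\langle\hat w,\hat K\hat w\rangle\to_p\mathcal V$. ∎

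### 6.4 Comparison with covariance-based estimators

*Proof of Theorem 6(iv).* Put $\bar\varepsilon=\varepsilon-\mathbb E\varepsilon$ and $W=M^\top\nabla t(\Sigma)M$, taking $\nabla t$ symmetric. Varying $\Omega'$ leaves $t(\Sigma(\Lambda_*,\Omega'))$ unchanged. Hence $W_{uv}=0$ unless $u,v$ are separated, and
$$\varphi_t=\sum_{u,v}W_{uv}\bar\varepsilon_u\bar\varepsilon_v.$$
This is square integrable by independence.

Take $\eta$ from Lemma 5 and put $H=\eta^\top M$. Varying $\Lambda'$ in the direction $\eta$ gives
$$\operatorname{tr}\{W(H\Omega+\Omega H^\top)\}=g\cdot\eta=\mathcal V.$$
For separated $u,v$, independence and dominated convergence give $h^{-2}\psi(h\mathbf 1_u,h\mathbf 1_v)\to-\bar\varepsilon_u\bar\varepsilon_v$ in $L^2$. Evaluate $J\eta=U\varphi$ at this point and use (3). The result is
$$\mathbb E[\varphi\bar\varepsilon_u\bar\varepsilon_v]=(H\Omega+\Omega H^\top)_{uv}.$$
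Therefore $\mathbb E[\varphi\varphi_t]=\mathcal V=\mathbb E\varphi^2$, which is equivalent to (11). ∎

## 7. Examples

**The gain can be arbitrarily large.** Consider $1\to2\to3$ with $2\leftrightarrow3$. Suppose that $\lambda=\Lambda_{12}\ne0$ and $\Sigma\succ0$, and let the target be $\Lambda_{23}$. Proposition 4(a) applies. Suppose also that $(\varepsilon_2,\varepsilon_3)$ has a density $f$ with location score $(\rho_2,\rho_3)=-\nabla f/f$ and finite information matrix $\mathcal I$, indexed by $\{2,3\}$.

Integration by parts in (2) gives $J\eta=U(\eta\cdot S)$, where
$$S=(X_1-\mathbb EX_1)(\rho_2,\lambda\rho_3).$$
Each coordinate of $S$ is a product of a centered function of $\varepsilon_1$ and a centered function of $(\varepsilon_2,\varepsilon_3)$. Trigonometric polynomials are dense in $L^2$, so these coordinates lie in $(\ker U)^\perp$, as does $\varphi$. Lemma 5 now gives $\varphi=\eta\cdot S$ and $\mathbb E[S\varphi]=g$. Thus
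$$\mathcal V=\frac{(\mathcal I^{-1})_{33}}{\lambda^2\operatorname{var}X_1}.$$
Two-stage least squares has $\operatorname{var}\varepsilon_3$ in the numerator instead.

For instance, let $\varepsilon_2$ and $\varepsilon_3$ equal a common hidden random sign plus independent $\mathcal N(0,\sigma^2)$ noises. Then $\sigma^2\mathcal I\to I$ as $\sigma\to0$, and the ratio of $\mathcal V$ to the two-stage least squares variance tends to zero.

**The covariance may not identify the effect.** Take four vertices with $2\to4$ and $3\to4$, and include every bidirected edge except $1\leftrightarrow4$. Let $A=\{2,3\}$ and $Y=4$. The covariance supplies one linear equation for two coefficients, so it never identifies $\tau$. However, $R_4=\{1,2,3\}$, so (1) holds and $\Theta_0=\Theta$. Theorem 6 gives an efficient root-$n$ estimator for every $Q\in\mathcal Q_0$.

## 8. Final remarks

By (4) and Lemma 5, $\varphi$ is a gradient of the target along the smooth paths through $(\Lambda_*,Q)$. It agrees with the classical efficient influence function under additional regularity. Suppose that $Q$ has a density and satisfies (12), and that $h\mapsto P_{\Lambda_*+h\eta,Q}$ is differentiable in quadratic mean with score $u$, for $\eta$ as in Lemma 5. Then $U(\varphi-u)=0$, so Lemma 8 applies directly to $a=\varphi-u$. As in Step 3 of Section 6.2, $\varphi$ is then a limit of scores at $P$ itself. The neighborhood formulation in Theorem 6 is what allows these extra conditions to be dropped.

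At unstable laws where the effect is identified, we prove consistency only. In particular, the theory does not cover weak-instrument sequences. The graph is fixed, the first step can be nonconvex, and the number of separated pairs can grow exponentially with $p$. The results are asymptotic, and the exponent in $\alpha$ was chosen for the proof rather than tuned for finite samples.

## Appendix A. Proof of Proposition 4(b)

Let $\mathcal Q_0$ consist of the laws $Q\in\mathcal Q$ with the following two properties.

- **(R1)** If $C$ has unit diagonal and the law of $C\varepsilon$ is in $\mathcal Q$, then $C\in\mathbb A$.
- **(R2)** If $\gamma_H$ is $Q$-compatible, then $H\in\mathbb A$.

Property (R1) plays the role of the genericity assumption of Tramontano et al. (2024), and (R2) is its first-order analogue.

**Stability.** Let $P=P_{\Lambda,Q}$ with $(\Lambda,Q)\in\Theta_0\times\mathcal Q_0$. The residual vector at $\Lambda'\in F(P)$ is $C\varepsilon$, where $C=I-(\Lambda'-\Lambda)^\top M$ has unit diagonal. By (R1), $C\in\mathbb A$. Together with Lemma 1, this gives $F(P)=\Lambda+N(\Lambda)$.

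Since $\Phi$ vanishes on the fiber, $N(\Lambda)\subset\ker J(\Lambda',P)$. Conversely, suppose that $J(\Lambda',P)\eta=0$. Then
$$\tilde\gamma(z)=\mathbb E[iz^\top\eta^\top M\varepsilon\,e^{iz^\top C\varepsilon}]$$
is compatible with the law of $C\varepsilon$. The matrix $C^{-\top}$ maps $\mathbb R^S$ into $\mathbb R^{\bar S}$, and $\bar S,\bar T$ are separated whenever $S,T$ are. So $\tilde\gamma(C^{-\top}z)=\gamma_{C^{-1}\eta^\top M}(z)$ is $Q$-compatible. By (R2), $\eta^\top M\in\mathbb A$, as required.

**The $G_\delta$ property.** The set $\mathcal Q$ is closed, and the law of $C\varepsilon$ is continuous in $(C,Q)$. Excluding a compact set of matrices $C$ is therefore an open condition on $Q$. Countably many compact sets exhaust the unit-diagonal matrices outside $\mathbb A$, so (R1) defines a $G_\delta$ set.

The linear map $H\mapsto\mathsf D_Q\gamma_H$ depends continuously on $Q$. It vanishes on $\mathbb A$, by Lemma 1 applied to $I+hH$. Property (R2) says that it is injective on $\mathbb A^\perp$, which is an open condition.

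**Density.** Coordinatewise truncation approximates any law in $\mathcal Q$ by the law in $\mathcal Q$ of a bounded vector $\varepsilon^0$. List all singletons and all bidirected edges as subsets $S_j\subset V$. Put $b_j=c_j\sum_{v\in S_j}\mathbf 1_v$, with distinct $c_j>0$, and set
$$\varepsilon=\varepsilon^0+\sum_j\nu_jb_j,$$
where the $\nu_j$ are independent Poisson variables of mean $\delta>0$, independent of $\varepsilon^0$. No $S_j$ meets both members of a separated pair, so this law is in $\mathcal Q$. It tends to the law of $\varepsilon^0$ as $\delta\to0$. Its cumulant generating function is
$$\kappa(z)=\kappa_0(z)+\delta\sum_j(e^{b_j^\top z}-1),$$
where $\nabla\kappa_0$ is bounded. Fix separated vertices $u,v$. For both (R1) and (R2), it suffices to show that row $v$ of the matrix vanishes on $\mathrm{Sib}(u)$.

For (R1), let $x,y$ be rows $u,v$ of $C$. Independence gives $\kappa(sx+ty)=\kappa(sx)+\kappa(ty)$. Summing over $s,t\in\{-r,r\}$ yields
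$$\sum_j\{\cosh(rb_j^\top x)-1\}\{\cosh(rb_j^\top y)-1\}=O(r)\qquad(r\to\infty).$$
All terms are nonnegative, so $(b_j^\top x)(b_j^\top y)=0$ for every $j$. The singletons give $x_wy_w=0$ for all $w$. Since $x_u=1$, we get $y_u=0$. If $w\leftrightarrow u$, the corresponding edge gives $0=(1+x_w)y_w=y_w$.

For (R2), continue the compatibility identity analytically to imaginary arguments and divide by the moment generating function. The function $m(z)=z^\top H\nabla\kappa(z)$ then satisfies
$$m(r\mathbf 1_u+\mathbf 1_v)=m(r\mathbf 1_u)+m(\mathbf 1_v).$$
No $S_j$ contains both $u$ and $v$. The identity therefore implies
$$\sum_{j:\,u\in S_j}(Hb_j)_v\,e^{c_jr}=O(r)\qquad(r\to\infty).$$
The $c_j$ are distinct and positive, so every coefficient vanishes. The singleton $\{u\}$ gives $H_{vu}=0$, and each edge $u\leftrightarrow w$ then gives $H_{vw}=0$. Thus $\mathcal Q_0$ is dense. ∎
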